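# On the Strongly Polynomial Computation of Equilibria for Piecewise Linear Gross Substitutes Economies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Codenotti, Pemmaraju, and Varadarajan showed that an approximate equilibrium of an exchange market with weak gross substitutability (WGS) can be computed in polynomial time. They assume that some equilibrium has price ratios at most $2^L$ and that the derivatives of the demand are at most $2^D$.

We give an exact and strongly polynomial algorithm, needing neither assumption, for every WGS market in which the money value of the aggregate excess demand is piecewise linear. The input is a list of $N$ arbitrary hyperplanes that separate the pieces, together with an oracle for the pieces. For $n$ goods, the algorithm uses $\mathrm{poly}(n,N)$ arithmetic operations and oracle calls, and either returns positive equilibrium prices or decides that none exist. The demand may be discontinuous.

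Our main tool also applies to WGS markets that are not piecewise linear. Given the price bound and an exact demand oracle, it finds prices within a factor $1+\varepsilon$ of an exact equilibrium in $\mathrm{poly}(n)\log(2L/\varepsilon)$ operations. Under the original two assumptions and with an approximate oracle, it approximately clears every good from both sides, in a number of operations that is logarithmic in $L$.

## 1 Introduction

We begin with the model. An exchange market has $n$ divisible goods and finitely many traders. At positive prices $p$, each trader receives the value of her endowment as income and spends it on a bundle she likes best. Let $W_j>0$ be the total supply of good $j$, and let $Z_j(p)$ be its total demand minus $W_j$. We work with the money value of the excess demand, $V_j(p)=p_jZ_j(p)$. In these terms homogeneity, Walras' law, and weak gross substitutability (WGS) read as follows.

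**Definition 1** A *WGS market*, or simply a *market*, is a map $V:\mathbf R^n_{++}\to\mathbf R^n$ such that

- (H) $V(\lambda p)=\lambda V(p)$ for $\lambda>0$;
- (W) $\sum_jV_j(p)=0$;
- (G) if $p\le p'$ and $p_j=p'_j$, then $V_j(p)\le V_j(p')$.

Let $\hat V(p)$ be the convex hull of all limits of $V(p^i)$ along sequences $p^i\to p$. An *equilibrium* is a positive vector $p$ with $0\in\hat V(p)$.

For continuous demand, an equilibrium is just a zero of $V$. When a trader is indifferent among several bundles, as with linear utilities, $V$ records one choice and may jump. Limits and mixtures of optimal bundles are optimal, so at an equilibrium some choice of optimal bundles clears the market.

**Definition 2** A market is *piecewise linear* with normals $a^1,\dots,a^N\in\mathbf R^n\setminus\{0\}$ if $V(p)=A_\sigma p$ on each open cell $\sigma$ into which the hyperplanes $a^i\cdot p=0$ cut $\mathbf R^n_{++}$. A *piece oracle* takes the signs of the $a^i\cdot p$ on a cell and returns the matrix $A_\sigma$.

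There can be exponentially many cells. By an *operation* we mean an addition, subtraction, multiplication, division, comparison, or oracle call. An algorithm for piecewise linear markets is *strongly polynomial* if it uses $\mathrm{poly}(n,N)$ operations and, on rational data, all its numbers have size polynomial in $n$, $N$, and the largest size of an entry of the $a^i$ and the $A_\sigma$.

**Previous Results.** Codenotti, Pemmaraju, and Varadarajan [5, Theorem 12] turned a lemma of Arrow, Block, and Hurwicz [1] into a separation oracle for the ellipsoid method. They compute prices with $Z_j\le\varepsilon W_j$ for all $j$, in time polynomial in the input size, $L$, $D$, and $\log(1/\varepsilon)$. They use an oracle that approximates $Z$ to any requested precision in polynomial time, and they assume the following.

**Assumption 1:** Some equilibrium lies in $[2^{-L},1]^n$.

**Assumption 2:** All partial derivatives of $Z$ are at most $2^D$ in absolute value on $[2^{-L-1},1]^n$. (In [5] the box is slightly larger.)

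Bei, Garg, and Hoefer [3] obtain such a guarantee from an ascending-price algorithm under assumptions of the same kind. Tâtonnement [4] and auctions [9] give approximation schemes polynomial in $1/\varepsilon$. The price range can be reduced by adding a small auxiliary trader [4]. The resulting prices may leave cheap goods largely unsold and need not be near an equilibrium.

Exact algorithms have been developed one family of utilities at a time. Weakly polynomial algorithms were given for linear exchange markets in [14, 7], and for exchange markets with spending constraints [6] in [3]. Strongly polynomial algorithms were given for Cobb-Douglas utilities [8], for Fisher markets with linear utilities [17] or spending constraints [20], and for Arctic auctions [10]. The closest result to ours is the strongly polynomial algorithm of Garg and Végh [11] for linear exchange markets. It measures progress by identifying pairs of a trader and a good, which are not visible in Definition 2.

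A recent preprint [21] announces a strongly polynomial algorithm for linear programming. We do not use it. Linear programming can search one cell for a zero of its piece, whereas our problem is to find the right cell.

### Our Results

Our main result, Theorem 15, is a deterministic strongly polynomial algorithm for **all piecewise linear WGS markets**, given by their normals and a piece oracle. It returns exact positive equilibrium prices or reports that there are none. Assumptions 1 and 2 are not needed, the hyperplanes are arbitrary, and only the aggregate demand has to satisfy WGS. To our knowledge, no strongly polynomial algorithm was known at this level of generality.

For markets that need not be piecewise linear, Theorem 10 gives two results.

- Under Assumption 1 alone, and with exact values of $V$, we compute prices within a factor $1+\varepsilon$ of an exact equilibrium in $\mathrm{poly}(n)\log(2L/\varepsilon)$ operations.
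- In the setting of [5], we compute prices with $|Z_j|\le\varepsilon$ in polynomial time, using $\mathrm{poly}(n)(D+\log(2L/\varepsilon))$ operations. Replacing $\varepsilon$ by $\varepsilon\min_jW_j$ recovers [5, Theorem 12], with a two-sided guarantee and an operation count logarithmic in $L$.

The degrees of our polynomials are large, and we do not compete with the specialized algorithms on their own classes.

Everything rests on a locating lemma (Lemma 9). If an equilibrium is known to within $k$ steps of a geometric price grid, then $\mathrm{poly}(n,k)$ operations locate one to within $O(n^4)$ steps. The cost depends neither on the size of a step nor on the magnitude of the demand. For piecewise linear markets, we alternate this lemma with solving linear systems. Each solution is close to the equilibrium in terms of the equilibrium's distance from the nearby hyperplanes. These distances take only polynomially many values, which bounds the number of phases.

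Several ingredients are borrowed. The price-raising step and its quadratic potential come from [7, 3]. The pattern of restarting from a well-scaled point and refining it until a constraint is revealed follows [19, 13, 11]. Arguments with coordinatewise minima and maxima of prices are classical for WGS markets [18], and merging goods is Hicks's composite commodity device. We also use the Freudenthal–Kuhn triangulation [15], grid refinement in the spirit of [12], and Megiddo's parametric search [16].

Section 2 collects basic properties of markets. Section 3 proves the locating lemma, with two technical claims deferred to the Appendix. Section 4 derives the algorithms.

## 2 Preliminaries

We write $\mathbf 1$ for the all-ones vector, $x\circ y$ for the coordinatewise product, $\|\cdot\|$ for the maximum norm, and $v_S=\sum_{j\in S}v_j$. Prices are compared in the projective distance
$$d(p,q)=\max_{j,l}\ln\frac{p_jq_l}{p_lq_j}.$$
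The *imbalance* at $p$ is $R(p)=\sum_jV_j(p)^+$. By (W), it is also the sum of the negative parts, and it equals $\max_S|V_S(p)|$.

Let $p[S,t]$ be $p$ with the prices in $S$ multiplied by $t\ge1$. We call $p$ *$t$-stable* if $V_S(p[S,t])\le0$ for every set $S$ of goods.

Sums of markets are markets, and so is $p\mapsto V(q\circ p)$, which we call a *change of units*. We will add two simple kinds of market to $V$. The first is $G_j(p)=\sum_lp_l-np_j$. The second is a *ramp* from $j$ to $l$: a quantity $M(p_j-rp_l)^+$, with $M\ge0$ and $r>0$, that is subtracted from $V_j$ and added to $V_l$.

**Lemma 3** *If $p'\ge p$ on $S$ and $p'\le p$ outside $S$, then $V_S(p')\le V_S(p)$.*

**Proof :** Raising the prices in $S$ lowers no $V_l$ with $l\notin S$, so by (W) it does not raise $V_S$. Lowering the remaining prices then raises no $V_j$ with $j\in S$. □

Taking $S=\{j\}$ shows that $V$ is bounded on compact boxes. Hence $\hat V$ has nonempty compact convex values and a closed graph. The lemma also shows that if $p$ is $t$-stable and $d(p,p')\le\ln s$, then $p'$ is $st$-stable.

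The next lemma says that stability measures the distance to the equilibria.

**Lemma 4**

*(a) Let $p^*$ be an equilibrium. If $\min_{j\in S}p_j/p^*_j>\max_{l\notin S}p_l/p^*_l$, then $V_S(p)\le0$. In particular, $p$ is $t$-stable whenever $d(p,p^*)<\ln t$.*

*(b) If $p$ is $t$-stable, then some equilibrium is within distance $(n-1)\ln t$ of $p$.*

*(c) Two markets that agree on a dense set have the same equilibria.*

**Proof :** (a) Scale $p$ so that $p>p^*$ on $S$ and $p<p^*$ elsewhere. Lemma 3 gives $V_S(p)\le V_S(x)$ for all $x$ near $p^*$. Take limits and convex combinations.

(b) Fix $T>t^{n-1}$ and the box $Q=\{x:p\le x\le Tp\}$. Apply Kakutani's theorem to $(x,v)\mapsto\arg\max_{x'\in Q}(v\cdot x')\times\hat V(x)$. We obtain $x\in Q$ and $v\in\hat V(x)$ such that $x_j=Tp_j$ when $v_j>0$, and $x_j=p_j$ when $v_j<0$.

Suppose $v\neq0$. Then both signs occur, so two consecutive values among the sorted ratios $x_j/p_j$ differ by a factor greater than $t$. The set $S$ above this gap has $v_S>0$. But every $x'$ near $x$ has a multiple that is at least $p[S,t]$ on $S$ and at most $p$ elsewhere. Thus $V_S(x')\le0$, a contradiction. So $x$ is an equilibrium. Now let $T$ decrease to $t^{n-1}$.

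(c) Let $p^*$ be an equilibrium of $V$, let $V'$ be the other market, and fix $S$ and $t>1$. Choose $x$ in the dense set with $x_j/p^*_j$ in $(\sqrt t,t)$ on $S$ and in $(1,\sqrt t)$ elsewhere. Then $V'_S(p^*[S,t])\le V'_S(x)=V_S(x)\le0$. Apply (b) and let $t\to1$. □

To *merge* a group of goods is to fix their price ratios and treat them as one good. Its price is that of a chosen member, and its entry of $V$ is the sum over the group. The result is a market. We identify its price vectors with the corresponding vectors of the original market, which preserves distances.

**Lemma 5** *Let $V$ be continuous, with an equilibrium $p^*$ such that $|\ln(p^*_j/(rp^*_l))|=\alpha$. Merge $j$ and $l$ at $p_j=rp_l$. Then*

*(a) the merged market has an equilibrium within $\alpha$ of $p^*$;*

*(b) each of its equilibria is within $\alpha$ of an equilibrium of $V$.*

**Proof :** By symmetry, assume $p^*_j=e^\alpha rp^*_l$.

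(a) Fix $x_j=e^{-\alpha}p^*_j$ and $x_l=p^*_l$, and let every other $x_i$ range over $[e^{-\alpha}p^*_i,p^*_i]$. By (G), $V_i(x)\ge0$ when $x_i$ is at its lower end, and $V_i(x)\le0$ when it is at its upper end. The Poincaré–Miranda theorem gives a common zero of these $V_i$. There $V_j+V_l=0$ by (W).

(b) Scale a merged equilibrium $x$ so that $x_l=p^*_l$, and hence $x_j=e^{-\alpha}p^*_j$. Put $u=\max(x,p^*)$. In each coordinate $i$, the vector $u$ agrees with a smaller vector at which $V_i=0$; for $i=j,l$ that vector is $p^*$. So $V(u)\ge0$, and $V(u)=0$ by (W).

Likewise $u'=\min(u,e^\alpha x)$ agrees with $u$ at $j$ and $l$, and satisfies $V(u')\le0$. Thus $u'$ is an equilibrium, and $x\le u'\le e^\alpha x$. □

The *grid* of mesh $\rho>1$ consists of the points $\rho^z=(\rho^{z_1},\dots,\rho^{z_n})$ with $z\in\mathbf Z^n$. A *step* is the distance $\ln\rho$. The hyperplanes $p_j=\rho^ip_l$, $i\in\mathbf Z$, cut out the *grid cells*. A *grid market* is a market that is linear on each closed grid cell, and hence continuous.

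**Lemma 6** *Suppose $V$ is defined on the grid, and satisfies (W), (G), and $V(\rho x)=\rho V(x)$ there. Then it extends to a grid market, each value of which is computed from $n+1$ neighboring grid values.*

**Proof :** Write $p=x^0\circ u$, with $x^0$ on the grid and $u\in[1,\rho]^n$. Multiply the coordinates of $x^0$ by $\rho$ one at a time, in decreasing order of $u_j$, to obtain $x^1,\dots,x^n=\rho x^0$. These are the vertices of a simplex containing $p$ in the Freudenthal–Kuhn triangulation. Interpolate affinely on each simplex. The result is continuous and satisfies (W).

Each partial derivative on the simplex is a positive multiple of some $V(x^i)-V(x^{i-1})$, which gives (G). Since $V(x^n)=\rho V(x^0)$, the affine map has no constant term. Therefore $V(\lambda p)/\lambda$ is continuous and piecewise constant in $\lambda$, which gives (H). Finally, after scaling to $p_n=1$, the simplex depends only on the grid cell of $p$. □

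## 3 Locating an Equilibrium at an Arbitrary Scale

In this section a grid market is accessed through its values on the grid. We call a computation with parameter $k$ *tame* if

- it uses $\mathrm{poly}(n,k)$ operations;
- it queries only points $\rho^z$ with $\|z\|\le\mathrm{poly}(n,k)$;
- each number it computes is given by an arithmetic formula of size $\mathrm{poly}(n,k)$ in $1$, $\rho$, and the answers.

None of these bounds may depend on $\rho$. The last condition will control bit sizes, and will let us treat $\rho$ as an indeterminate.

The first lemma extracts a bound on one equilibrium price ratio from a change in one price.

**Lemma 7** *Let $V$ be continuous with an equilibrium $p^*$, and let $x'$ be obtained from $x$ by lowering price $i$. If $R(x')>nR(x)$, then some $l\ne i$ has $V_l(x')<-R(x)$. Every such $l$ satisfies $p^*_l/p^*_i<x_l/x'_i$.*

**Proof :** Some entry of $V(x')$ is below $-R(x)$. It is not entry $i$, since $V_i(x')\ge V_i(x)$ by Lemma 3.

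Let $l$ be such an entry, and scale $p^*$ so that $p^*_l=x_l$. Suppose $p^*_i\le x'_i$, and put $u=\min(x,p^*)$. By (G), $V_j(u)\le V_j(x)^+$ for all $j$, so $R(u)\le R(x)$. Also $u\le x'$, with equality at $l$. Hence $V_l(x')\ge V_l(u)\ge-R(x)$, a contradiction. □

We now show how to force such a rise in the imbalance, repeatedly, until some ratio is nearly determined.

**Lemma 8** *Suppose a grid market with $n\ge2$ goods has an equilibrium within $k$ steps of $\mathbf 1$. A tame computation finds goods $j\ne l$ and an integer $a$ such that some equilibrium $p$ within $k$ steps of $\mathbf 1$ has $|\log_\rho(p_j/p_l)-a|\le3n^2$.*

**Proof :** Fix such an equilibrium $p^*$, and let $y^*=\log_\rho p^*$. For $j\neq l$ we maintain integers $b_{jl}\ge y^*_j-y^*_l$, initially equal to $k$. Before each round we replace them by their shortest path distances. If some $b_{jl}+b_{lj}\le3n^2$, we return $(j,l,b_{jl})$. Otherwise we perform the round below, which either finishes or lowers some $b_{jl}$. Since $b_{jl}\ge-k$, there are $O(kn^2)$ rounds.

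*The starting point.* Every cycle has $b$-length greater than $3n^2$, so the lengths $b_{jl}-3$ create no negative cycle. Let $\bar b$ be their shortest path distances, with $\bar b_{jj}=0$. For $j\neq l$,
$$b_{jl}-3(n-1)\le\bar b_{jl}\le b_{jl}-3. \tag{1}$$
Put $r_{jl}=\rho^{\bar b_{jl}}$ and
$$P=\{p>0:\ p_j\le\rho\,r_{jl}\,p_l\text{ for all }j\ne l\}.$$
All of $P$ is within $k$ steps of $\mathbf 1$.

Define the grid point $z^j$ by $z^j_j=1$ and $z^j_l=1/(\rho r_{jl})$ for $l\ne j$. It belongs to $P$ by the triangle inequality for $\bar b$. Let $c_j=(-V_j(z^j))^+$. Every $p\in P$ satisfies $p\ge p_jz^j$, with equality at $j$, so $V_j(p)\ge-c_jp_j$. Therefore
$$R(p)\le c\cdot p\qquad\text{for all }p\in P. \tag{2}$$
If $c=0$, then $z^1$ is an equilibrium and we return any of its ratios. Otherwise put
$$p^0_l=\min_{j:\,c_j>0}\frac{r_{lj}}{nc_j}.$$
Then $c\cdot p^0\le1$, and $p^0_j\le r_{jl}p^0_l$ for all $j,l$.

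*Raising the prices.* Let $\theta=1-1/\rho$ and $K=4n^{2kn+3}$. For all $j\neq l$, add to $V$ the ramp from $j$ to $l$ given by
$$f_{jl}(p)=\frac{4(p_j-r_{jl}p_l)^+}{\theta p^0_j}.$$
Call the new market $V'$ and its imbalance $R'$. The ramps vanish at $p^0$, so $R'(p^0)\le1$. The following claim is proved in the Appendix.

**Claim 1:** A tame computation finds $p\in P$ with $R'(p)\le1$ and $p_j\le2r_{jl}p_l$ for all $j,l$, such that either some $f_{jl}(p)>1$ or some $p_l\ge Kp^0_l$.

*Case 1: some $f_{jl}(p)>1$.* Let $y=\log_\rho p$ and $u=y-y^*$. By (1), a positive ramp from $i$ to $i'$ implies $u_i-u_{i'}>-3(n-1)$.

Suppose $u_j-u_l>3(n-1)^2$. Then the sorted entries of $u$ have a gap larger than $3(n-1)$ between $u_l$ and $u_j$. Let $S$ be the set above it. No positive ramp enters $S$, and $V_S(p)\le0$ by Lemma 4(a). Hence $V'_S(p)\le-f_{jl}(p)<-1$, which contradicts $R'(p)\le1$.

So $u_j-u_l\le3(n-1)^2$. As $y_j-y_l>\bar b_{jl}$, we get $b_{jl}-3n^2\le y^*_j-y^*_l\le b_{jl}$. We return $(j,l,b_{jl})$.

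*Case 2: all ramps are at most $1$, and some $p_l\ge Kp^0_l$.* Here $R(p)\le1+n(n-1)\le n^2$. Let $j$ attain the minimum that defines $p^0_l$. Then $p_j\ge p_l/(2r_{lj})\ge K/(2nc_j)$. So the point $z=p_jz^j\le p$ satisfies
$$R(z)\ge c_jp_j\ge\frac K{2n}>n^{2kn}R(p). \tag{3}$$

We walk from $x=p$ down to $z$. In each move we choose $i$ maximizing $x_i/z_i$ and replace $x_i$ by $x'_i=\max(z_i,x_i/\rho)$. Both $p$ and $z$ lie in $P$ and they agree at $j$, so there are at most $2kn$ moves. By (3), some move has $R(x')>nR(x)$. Lemma 7 then identifies a good $h\neq i$ with
$$\frac{p^*_h}{p^*_i}<\frac{x_h}{x'_i}\le\rho\,\frac{x_h}{x_i}\le\rho\,\frac{z_h}{z_i}\le\rho^{\bar b_{hi}+2}\le\rho^{b_{hi}-1}.$$
We lower $b_{hi}$ by one.

Each round is tame, and only the integers $b_{jl}$ pass from one round to the next. □

From now on, let $C=3n^3$.

**Lemma 9** *Let $V$ satisfy the hypotheses of Lemma 6 on the points $q\circ\rho^z$, and let $q$ be $\rho^k$-stable. A tame computation finds $z\in\mathbf Z^n$ such that $q\circ\rho^z$ is $\rho^C$-stable.*

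**Proof :** Change units so that $q=\mathbf 1$, and extend $V$ by Lemma 6. By Lemma 4(b), the extension has an equilibrium within $nk$ steps of $\mathbf 1$.

Apply Lemma 8, and merge $j$ and $l$ at the ratio $\rho^a$. The result is a grid market. By Lemma 5(a), it has an equilibrium within $nk+3n^2$ steps of $\mathbf 1$. Continue in this way until one good remains.

Price $1$ is an equilibrium of the last market, and it corresponds to a grid point of the first. By $n-1$ applications of Lemma 5(b), that point is fewer than $3n^3$ steps from an equilibrium of the extension. It is $\rho^C$-stable by Lemma 4(a). This property involves grid values only, so it holds for $V$. □

## 4 Algorithmic Implications of the Locating Lemma

We first treat general markets. With $k=2C$, Lemma 9 turns a $\rho^{2C}$-stable point into a $\rho^C$-stable one. We may then repeat with any mesh $\rho'\ge\sqrt\rho$, for instance $\rho'=1+(\rho-1)/2$. We call this *refinement*.

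**Theorem 10** *Let a WGS market satisfy Assumption 1 with a given integer $L\ge1$, and let $0<\varepsilon\le1$.*

*(a) With exact values of $V$, we can compute in $\mathrm{poly}(n)\log(2L/\varepsilon)$ operations a vector $p$ such that $p\le p^*\le(1+\varepsilon)p$ for some equilibrium $p^*$.*

*(b) With the approximate oracle of [5], and Assumption 2 with a given integer $D\ge0$, we can compute $p$ with $|Z_j(p)|\le\varepsilon$ for all $j$ in $\mathrm{poly}(n)(D+\log(2L/\varepsilon))$ operations. All numbers have $\mathrm{poly}(n,L,D,\log(1/\varepsilon))$ bits.*

**Proof :** (a) The point $\mathbf 1$ is $2^{L+1}$-stable. Refine through the meshes
$$2^{2^{\lceil\log_2L\rceil}},\ \dots,\ 16,\ 4,\ 2,\ \tfrac32,\ \tfrac54,\ \tfrac98,\ \dots$$
until $nC(\rho-1)\le\varepsilon/2$, and apply Lemma 4(b).

(b) We may assume that $\varepsilon$ is a power of two. Let $p^*$ be the equilibrium of Assumption 1, and put $\gamma=\varepsilon2^{-L-3}/n^3$. Form $V'$ by adding to $V$ the market $\gamma G$ and all ramps $(p_j-2^Lp_l)^+$. The ramps vanish at $p^*$, and $\mathbf 1$ is an equilibrium of $G$. So $\mathbf 1$ is $2^{L+1}$-stable for $V'$.

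At mesh $\rho$ we use approximations $Y(x)$ to $V'(x)$ with
$$\|Y(x)-V'(x)\|\le\frac{\gamma(\rho-1)}{2n\rho}\min_jx_j.$$
We make $Y$ satisfy (H) and (W) by querying each ray only once and subtracting the mean of the answer. Rays never queried may be assigned their exact values.

Multiplying one price by $\rho$ raises every other entry of $V'$ by at least $\gamma(\rho-1)\min_jx_j$. Thus $Y$ satisfies (G) on the grid. Multiplying a nonempty proper set $S$ of prices by $\rho$ lowers $V'_S$ by at least the same amount. Thus a grid point that is $\rho^i$-stable for one of $Y$ and $V'$ is $\rho^{i+1}$-stable for the other. Refinement with $k=2C+3$ therefore yields $p$ within distance $\delta=\varepsilon/(n2^{D+2})$ of an equilibrium $p'$ of $V'$, using $O(\log(nL/\delta))$ meshes.

Scale $p'$ to have maximum $1$, and let $v\in\hat V(p')$ cancel the added terms. Suppose the ramp from $j$ to $l$ is positive at $p'$. It leaves the set $S=\{i:p'_i/p^*_i\ge p'_j/p^*_j\}$, and no positive ramp enters this set. Lemma 4(a), applied near $p'$, gives $v_S\le0$. So this ramp is at most $\gamma G_S(p')\le\gamma n^2$.

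Consequently $\min_jp'_j\ge2^{-L}(1-\gamma n^2)$ and $\|v\|\le2\gamma n^3$. By Assumption 2 and (H), $V$ is continuous at $p'$. Hence $|Z_j(p')|\le\varepsilon/2$.

Scale $p$ so that $e^{-\delta}p'\le p\le p'$. Both points lie in the box of Assumption 2, so $|Z_j(p)-Z_j(p')|\le n2^D\delta\le\varepsilon/2$. Each center is a product of bounded powers of the meshes, so tameness gives the bound on bit sizes. □

**Remark :** The factor $\log(L/\varepsilon)$ in (a) is necessary. Take two goods, with $V_1=p_2$ if $p_1<rp_2$ and $V_1=-p_1$ otherwise. The equilibrium ratio is $r$, and each query reveals one bit.

### Exact equilibria

Now let the market be piecewise linear. We make three preparations.

First, we redefine $V(p)$ on the hyperplanes as the limit of $V$ at $(p_j(1+s^j))_j$ as $s\downarrow0$. This preserves (H), (W), and (G), and by Lemma 4(c) it preserves the equilibria. Now $V$ can be evaluated anywhere by sign tests and one call to the piece oracle.

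Second, we add $\gamma G$ for a small $\gamma>0$. Any market of the form $U+\gamma G$, where $U$ is a market, has exactly one equilibrium up to scaling. One exists by Lemma 4(b), because the sum over a nonempty proper $S$ at $\mathbf 1[S,t]$ is at most $U_S(\mathbf 1)-\gamma(t-1)$. Two nonproportional equilibria could be scaled so that $p'>p$ on some such $S$ and $p'<p$ elsewhere. Then $U_S$ near $p'$ is at most $U_S$ near $p$, while $G_S(p')<G_S(p)$, a contradiction.

Until the proof of Theorem 15, $V$ denotes the perturbed market and $p^*$ its equilibrium. Its matrices $A_\sigma$ have positive off-diagonal entries and zero column sums. Any matrix with these two properties is itself a market of the form $U+\gamma'G$ with $\gamma'>0$.

Third, we keep $\gamma$ as a symbol and decide signs by lowest-order coefficients. A finite computation of this kind coincides with the ordinary computation for every sufficiently small $\gamma>0$. Call a number *short* if it is a ratio of polynomials in $\gamma$ of degree $\mathrm{poly}(n,N)$ whose coefficients, on rational data, have polynomial size.

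We use the following standard fact [2, Chapters 8 and 10]. Given univariate polynomials over an ordered domain, one can order their real roots and find their signs at and between these roots. The number of operations is polynomial in the number of polynomials and their degrees. The method uses subresultants, so short coefficients lead to short intermediate numbers.

The first step is to find the scale at which a given point misses $p^*$. Let $B=nC$.

**Lemma 11** *Given a short $q>0$, in strongly polynomial time we can either confirm that $q$ is an equilibrium, or find $\rho>1$ and $u=q\circ\rho^z$ such that $\Delta=B\ln\rho$ satisfies*
$$d(u,p^*)\le\Delta,\qquad100n^2\Delta\le d(q,p^*)\le102n^2\Delta.$$
*Here $\|z\|\le\mathrm{poly}(n)$, and $\rho$ is a root of a polynomial of polynomial degree with short coefficients.*

**Proof :** Let $m=101n^2B$. For a given $\rho$, consider the following test. Add to $V$ all the ramps
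$$\frac{R(q)}{\rho-1}\Big(\frac{p_j}{q_j}-\rho^{2m}\frac{p_l}{q_l}\Big)^+.$$
By Lemma 3, $V_S(q[S,t])\le R(q)$, so $q$ is $\rho^{2m+1}$-stable in the new market. Lemmas 9 and 4(b) give a point $u$ within $B$ steps of its unique equilibrium $p'$. Answer *near* if $u$ is within $m$ steps of $q$, and *far* otherwise.

The two markets agree within $2m$ steps of $q$. So $p'=p^*$ as soon as either is fewer than $2m$ steps from $q$. Hence *near* implies $d(u,p^*)\le\Delta$ and $d(q,p^*)\le102n^2\Delta$, while *far* implies $d(q,p^*)\ge100n^2\Delta$.

By tameness, every comparison in the test asks for the sign of a rational function of $\rho$ of polynomial degree with short coefficients. We can therefore run the test immediately to the left or right of any root of such a function. If it answers *near* immediately to the right of $1$, then $d(q,p^*)=0$. For all large $\rho$ it must answer *near*.

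In the remaining case we maintain an open interval, initially $(1,\infty)$, with answer *far* just inside its left end and *near* just inside its right end. After $i$ iterations, the first $i$ comparisons have constant outcomes on the interval.

Take the next comparison, and run the test on both sides of each of its zeros and poles in the interval. If the answer changes from *far* to *near* across one of these points, stop. Otherwise it changes in this way within one of the subintervals, which becomes the new interval. We must stop before the comparisons run out, since the two ends give different answers.

Let $\rho$ be the stopping point, and let $z$ be the exponent vector returned immediately to its right. All three inequalities hold at $\rho$ by continuity. □

We will need points that are not too close to any hyperplane. Let $\eta=4^{-N}/6$.

**Lemma 12** *Given $x$, a positive vector $w$, and $N$ vectors $a$, we can compute $g$ with $x\le g\le x+w$ and $|a\cdot g|\ge\eta\max_j|a_j|w_j$ for each of them.*

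**Proof :** Start with $g=x$. For the $i$-th vector, let $j$ attain $M=\max_j|a_j|w_j$. Either leaving $g_j$ alone or adding $4^{-i}w_j$ to it makes $|a\cdot g|\ge4^{-i}M/2$. All later changes alter $a\cdot g$ by at most $4^{-i}M/3$. □

The next two lemmas replace $u$ by a short point, computed from the data alone once some combinatorial choices are made. The first is for large $\Delta$, where only the dominant terms of each $a\cdot p$ matter.

For each normal $a$ and each pair $j\neq l$ with $a_ja_l\ne0$, call the equation $|a_j|p_j=|a_l|p_l$ a *threshold* joining $j$ and $l$. The distance of $p$ from it is $|\ln(|a_j|p_j/(|a_l|p_l))|$. There are at most $Nn^2$ thresholds.

**Lemma 13** *Let $u$ and $\Delta$ come from Lemma 11, with $\Delta\ge\ln(2n/\eta)$. Call a threshold close if it is within $10\Delta$ of $u$. Let $\beta$ be the largest distance of $p^*$ from a close threshold, or $0$ if there is none. In strongly polynomial time we can compute a short $q$ with $d(q,p^*)\le3n^2(\beta+1)$.*

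**Proof :** The close thresholds form a graph on the goods. Call its components *groups*, and choose a spanning forest. Let $X$ be the set of prices satisfying the equations of the forest. Propagating the prices $p^*$ from one root in each tree shows that some $x^\circ\in X$ has $d(x^\circ,p^*)\le(n-1)\beta$.

A point of $X$ nearest to $u$ is found by scaling each group so that its least ratio to $u$ is $1$. If this point is within $2\Delta$ of $u$, call it $u'$. Otherwise put $u'=u$; in this case $(n-1)\beta>\Delta$. In both cases, the restriction of $u'$ to any group is within
$$\delta=\min\{(n-1)\beta,\,3\Delta\}$$
of the restriction of $p^*$.

For each normal $a$, let $j=j(a)$ maximize $|a_j|u_j$. Let $a'$ agree with $a$ on the group of $j$ and vanish elsewhere. Lemma 12 gives $g$ with $u'\le g\le2u'$ and $|a'\cdot g|\ge\frac\eta2|a_j|g_j$ for every $a$.

Call $x$ *admissible* if it is proportional to $g$ on each group and $d(x,u)\le9\Delta$. Since $\Delta\ge1$, the point $g$ is admissible. If $l$ is outside the group of $j(a)$, no close threshold joins them. So an admissible $x$ has
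$$|a_l|x_l<e^{-\Delta}|a_j|x_j\le\frac\eta{2n}|a_j|x_j.$$
Hence $a\cdot x$ has the sign of $a'\cdot g$, and all admissible points lie in one cell. Let $A$ be its matrix. Merge the groups in the linear market $A$ at the ratios of $X$, and let $q$ be the unique equilibrium with $q_n=1$. It is found by solving a linear system with short coefficients.

To bound $d(q,p^*)$, rescale $g$ on each group to obtain $x$ with $d(x,p^*)<\delta+1$. Put $t=e^{\delta+1}$, so that $x$ is $t$-stable for $V$. If $S$ is a union of groups, then $x[S,t]$ is within $2(\delta+1)+\Delta\le9\Delta$ of $u$. It is therefore admissible, and $(A\,x[S,t])_S\le0$.

Let $\psi=(n-1)\beta+1$. Then $\ln t\le\psi$ and $d(x,x^\circ)\le2\psi$. By Lemma 3 applied to $A$, the point $x^\circ$ is $e^{3\psi}$-stable in the merged linear market. Lemma 4(b) gives $d(q,x^\circ)\le3(n-1)\psi$. Thus $d(q,p^*)\le3n\psi\le3n^2(\beta+1)$. □

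Near the equilibrium we must use the hyperplanes themselves. They may be nearly dependent, so we select a well-conditioned system from among them and the equations $V_S=0$. In the next lemma the normals have $\|a\|=1$, and $p^*_n=1$. Put
$$\zeta=\frac1{100n^2},\qquad H=\Big(\frac{100n^3}\eta\Big)^n.$$

**Lemma 14** *Suppose $\|p^*-\mathbf 1\|\le\zeta$, and we are given $u$ and $E>0$ with $\|u-p^*\|\le E\le\zeta$. Call a normal close if $|a\cdot u|\le25n^2E$. Let $\beta$ be the largest $|a\cdot p^*|$ over close normals, or $0$ if there is none. In $\mathrm{poly}(n,N)$ operations we can compute a short $q$ with $q_n=1$ and $\|q-p^*\|\le H\beta$.*

**Proof :** Lemma 12 gives $g$ with $\|g-u\|\le E$ and $|a\cdot g|\ge\eta E$ for all normals. Let $\sigma$ be its cell and $A$ its matrix.

We choose $n-1$ rows in turn. At each turn, compute $y$ orthogonal to the rows already chosen, with $y_n=0$ and $\|y\|=1$. We will find a row $b$ with
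$$\|b\|\le1,\qquad|b\cdot y|\ge\frac\eta{100n},\qquad|b\cdot p^*|\le\frac{44n\beta}\eta. \tag{4}$$
If a close normal satisfies the middle inequality, we take it.

Otherwise, choose $\mu\in[-1,1]$ in the middle of a largest gap among the entries of $y$, and put $S=\{j:y_j>\mu\}$. Then $|y_j-\mu|\ge1/(2n)$ for all $j$. Let $b$ be the sum of the rows of $A$ indexed by $S$, scaled so that $\|b\|_1=1$. It is negative on $S$ and positive elsewhere.

To prove (4) for this row, take any $s\in(0,1]$ with $s=1$ or $s\ge2\beta/(\eta E)$. Put
$$x=(1-s)p^*+sg,\qquad\lambda=20nsE,\qquad p^\pm=x\pm\lambda y.$$
For a close normal, $a\cdot x$ has the sign of $a\cdot g$ and magnitude at least $s\eta E/2$, whereas $\lambda|a\cdot y|<s\eta E/5$. For any other normal, $g$ and $p^\pm$ are on the same side as $u$, since they are within $23nE$ of $u$. Thus $p^\pm\in\sigma$.

Next,
$$p^\pm-(1\pm\lambda\mu)p^*=\pm\lambda(y-\mu\mathbf 1)+(x-p^*)\pm\lambda\mu(\mathbf 1-p^*).$$
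Each entry of the first term on the right has magnitude at least $\lambda/(2n)$. Each of the other two terms has norm at most $\lambda/(10n)$. Apply Lemma 4(a) to $S$ at $p^+$, and to its complement at $p^-$. We get $b\cdot p^+\le0\le b\cdot p^-$.

So $b$ vanishes somewhere between $p^-$ and $p^+$, whence $|b\cdot p^*|\le22nsE$. Taking the infimum over $s$ gives the last inequality of (4). Also $|b\cdot\mathbf 1|\le22nE+\zeta\le1/(4n)$. The signs of $b$ give $|b\cdot(y-\mu\mathbf 1)|\ge1/(2n)$. Hence $|b\cdot y|\ge1/(4n)$, and (4) holds.

Let $q$ solve $q_n=1$ and $b\cdot q=0$ for all chosen rows. Restricted to the first $n-1$ coordinates, each row is at Euclidean distance at least $\eta/(100n^2)$ from the span of the earlier ones. So the determinant has magnitude at least $(\eta/(100n^2))^{n-1}$. By Cramer's rule,
$$\|q-p^*\|\le(n-1)!\,\frac{44n\beta}\eta\Big(\frac{100n^2}\eta\Big)^{n-1}\le H\beta.$$
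The rows are normals or normalized sums of rows of $A$, so $q$ is short. □

We can now assemble the algorithm. Let $h=\lceil\log_2(52n^2H)\rceil$, which is polynomial in $n$ and $N$.

**Exact Equilibrium Algorithm**

**Input:** The normals and the piece oracle, prepared as above.

**Output:** The equilibrium of the perturbed market. It is returned, in the original units, as soon as Lemma 11 confirms $q$.

1. Set $q:=\mathbf 1$.
2. Apply Lemma 11 to $q$. If $\Delta\ge\ln(2n/\eta)$, replace $q$ by the output of Lemma 13 and repeat this step.
3. Starting from $q$, use Theorem 10(a) to find a point within distance $\zeta/2$ of $p^*$. Change units so that this point is $\mathbf 1$, and set $q:=\mathbf 1$.
4. Apply Lemma 11 to $q$. Refine $u$ through the meshes $1+(\rho-1)/2^i$ for $i=0,\dots,h$, using $k=B+1$ for $i=0$, and scale to $u_n=1$. Set $E:=2B(\rho-1)/2^h$. Replace $q$ by the output of Lemma 14 and repeat this step.

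All tests involving logarithms here and in Lemma 13 are comparisons with integer powers of $\rho$.

**Theorem 15** *Let a piecewise linear WGS market with $n$ goods be given by $N$ normals and a piece oracle. A deterministic algorithm using $\mathrm{poly}(n,N)$ operations returns an exact equilibrium with positive prices, or correctly reports that none exists. On rational data the output is rational and the algorithm is strongly polynomial.*

**Proof :** Consider two consecutive applications of Lemma 13, with values $\beta,\beta'$ and radii $\Delta,\Delta'$. Lemmas 11 and 13 give $1\le\Delta'\le3(\beta+1)/100$. So $\beta>32$, and $\beta'\le11\Delta'<\beta$. Each $\beta$ is zero or the distance of the fixed point $p^*$ from a threshold. Hence Step 2 is executed at most $Nn^2+2$ times.

On leaving Step 2 we have $d(q,p^*)\le102n^2\ln(2n/\eta)$, which is polynomial in $n$ and $N$. So Step 3 takes polynomially many operations and produces a short point. Afterwards $\|p^*-\mathbf 1\|\le\zeta$.

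For vectors in $[\frac12,\frac32]^n$ with last coordinate $1$, we have $\frac12\|x-x'\|\le d(x,x')\le4\|x-x'\|$. Suppose Step 4 starts with $\|q-p^*\|\le\zeta$. Lemma 11 gives $B\ln\rho\le\|q-p^*\|/(25n^2)$, and in particular $\rho-1\le2\ln\rho$. After refinement, $d(u,p^*)\le B(\rho-1)/2^h$. Therefore
$$\|u-p^*\|\le E\le2^{-h}\|q-p^*\|,\qquad\beta\le26n^2E\le\frac{\|q-p^*\|}{2H}.$$
The next point is within $H\beta\le\|q-p^*\|/2$ of $p^*$, and the next value of $\beta$ is at most $\beta/2$. Each $\beta$ is zero or one of the $N$ numbers $|a\cdot p^*|$. Hence Step 4 confirms $q=p^*$ within $N+2$ executions.

Sizes and degrees do not accumulate. Each new $q$ solves a linear system formed directly from the normals and one piece, after at most one change of units. Within a phase, all numbers are rational functions of a single root $\rho$ at a time, of polynomial degree and with short coefficients.

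It remains to remove the perturbation. Let $V$ again be the unperturbed market. We have computed the equilibrium $p(\gamma)$ of $V+\gamma G$, with $p_n(\gamma)=1$, as a vector of rational functions valid for all small $\gamma$. Its limit as $\gamma\downarrow0$ is read off from the lowest-order coefficients.

If this limit is finite and positive, it is an equilibrium of $V$. Indeed $-\gamma G(p(\gamma))\in\hat V(p(\gamma))$, and $\hat V$ has a closed graph.

Conversely, suppose $V$ has an equilibrium. Then $\mathbf 1$ is $t$-stable for $V$ for some $t$, and hence for every $V+\gamma G$. By Lemma 4(b), $d(p(\gamma),\mathbf 1)\le(n-1)\ln t$ for all $\gamma$. So the limit is finite and positive. □

### Consequences for specific markets

For linear, Cobb-Douglas, and spending constraint traders, the fraction of income spent on each good depends only on the order of finitely many ratios $u/p_j$. These familiar markets are therefore piecewise linear, with hyperplanes of the special form $p_j=rp_l$.

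When all the given hyperplanes have this form, an exact demand oracle can replace the piece oracle. A cell is then defined by inequalities $p_j<rp_l$. A shortest path computation finds the least nonnegative solution $z^l$ of the weak inequalities with $z^l_l=1$. It satisfies strictly each inequality with $p_l$ on the right, because it lies below a point of the cell with $p_l=1$. Hence $\sum_lz^l$ is in the cell, and $n+1$ demand queries at and near it determine the matrix.

Theorem 15 also covers hyperplanes involving many prices, and traders who individually violate WGS. Consider a trader with endowment $w$ who buys fixed requirements $s_1,s_2,\dots$ in order of priority, and divides any remaining income in fixed shares. Her spending is continuous and breaks along the hyperplanes $p\cdot w=\sum_{l\le j}p_ls_l$. The theorem applies to a piecewise linear market containing such traders whenever the aggregate satisfies (G).

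More generally, any continuous piecewise linear map satisfying (H) and (W) becomes a WGS market after a large enough multiple of $G$ is added. The map $G$ is that of a single Cobb-Douglas trader.

## 5 Further Work

Theorem 15 needs the list of hyperplanes, and its cost is polynomial in their number. It would be interesting to reduce the number of oracle calls to $\mathrm{poly}(n,\log N)$, and to treat demands given by circuits with exponentially many breaking hyperplanes. The algorithm returns prices only; recovering individual bundles at a discontinuity requires information about the traders. Finally, avoiding parametric search would be a first step toward a practical running time.

## Appendix

We use the notation of Lemma 8, and put $g=1/(2n^2)$ and $\kappa=g^2/32$. If $p\ge p^0$ and $f_{jl}(p)\le2$, then $r_{jl}p_l\ge(1-\theta/2)p_j$. Since $1-\theta/2$ exceeds both $1/2$ and $1/\rho$, we have the following observation.

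$(*)$ If $p\ge p^0$ and all ramps are at most $2$, then $p$ is in the interior of $P$, and $p_j\le2r_{jl}p_l$ for all $j,l$.

The proof of Claim 1 needs a line search whose cost does not depend on $\rho$.

**Claim 2 for the proof of Lemma 8**

Suppose $p^0\le p\le Kp^0$ and all ramps are at most $1$ at $p$. Let $S$ be a nonempty proper set, and put $\tau(t)=V'_S(p)-V'_S(p[S,t])$. With $O(\log(nkK))$ evaluations we can find $t\in[1,1+\kappa]$ such that $\tau(t)\le g/4$, and either $t=1+\kappa$ or $\tau(t)\ge g/8$. All ramps are at most $2$ at $p[S,t]$, and $t$ has a formula of size $\mathrm{poly}(n,k)$ in $1$ and $\rho$.

**Proof :** The function $\tau$ is continuous and nondecreasing. It is the sum of three nonnegative parts: the fall in $V_S$, the rise of the ramps leaving $S$, and the fall of the ramps entering $S$. Ramps inside $S$ are multiplied by $t$, and ramps outside $S$ are unchanged. So while $t\le2$ and $\tau(t)\le1$, all ramps are at most $2$ and $(*)$ applies.

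Let $T=\min(1+\kappa,\rho^{2k})$. Then $T-1\le2(1-\rho^{-2k})\le4k\theta$. The point $p[S,\rho^{2k}]$ is outside $P$. Hence $\tau(T)\le g/4$ is possible only if $T=1+\kappa$, and in that case we return $T$. Otherwise we bisect $[1,T]$ until $\tau(t)\in[g/8,g/4]$. It remains to bound the slope of $\tau$ where $\tau\le1$.

Let $x$ lie in an open grid cell contained in $P$, and let $A$ be the matrix of $V$ there. Fix a good $i$. Keeping $x_i$ fixed, round all ratios $x_l/x_i$ down to powers of $\rho$, obtaining $x'$. Divide coordinate $i$ of $x'$ by $\rho$, obtaining $x''$. Then $\rho x''$ is the result of rounding the ratios up.

Both roundings preserve every inequality $x_j\le\rho^ax_l$ with $a$ an integer. So $x'$ and $x''$ lie in the closed cell, and both are at most $x$. By (2), column $i$ of $A$ satisfies
$$\theta x_i\|A_{\cdot i}\|_1=\|V(x')-V(x'')\|_1\le2R(x')+2R(x'')\le4\,c\cdot x.$$
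The bound $\theta x_i\|A_{\cdot i}\|_1\le4\,c\cdot x$ extends to the closed cell by continuity.

Along the search $x\le2Kp^0$, so $c\cdot x\le2K$. Thus $V$ contributes at most $8nK/\theta$ to the slope, and each ramp at most $8K/\theta$. The target interval therefore has length at least $g\theta/(128n^2K)$, while the search interval has length at most $4k\theta$. Bisection ends after $O(\log(nkK))$ evaluations. It returns $t=1+s(T-1)$, where $s$ is a dyadic number with that many bits. □

**Claim 1 from the proof of Lemma 8**

A tame computation finds $p\in P$ with $R'(p)\le1$ and $p_j\le2r_{jl}p_l$ for all $j,l$, such that either some $f_{jl}(p)>1$ or some $p_l\ge Kp^0_l$.

**Proof :** Start at $p^0$, and stop as soon as one of the two alternatives holds. We keep $p\ge p^0$, $R'(p)\le1$, and all ramps at most $2$. By $(*)$, this gives the remaining assertions.

If $R'(p)\le1/2$, double $p$.

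Otherwise let $v=V'(p)$. Its largest entry exceeds $1/(2n)$. So there are $\mu\ge0$ and a nonempty proper set $S$ with $v_j\ge\mu+g$ on $S$ and $v_l\le\mu$ elsewhere. Move to $p[S,t]$, with $t$ from Claim 2. Write $v'$ for the new value of $V'$, and $\tau$ for $\tau(t)$.

Outside $S$ we have $v'_l=v_l+\alpha_l$, where the $\alpha_l$ are nonnegative and sum to $\tau$. On $S$, (H) and (G) give $v'_j=tv_j-\alpha_j$, where the $\alpha_j$ are nonnegative and sum to
$$\tau'=\tau+(t-1)v_S\in[\tau,g].$$
So the entries in $S$ remain nonnegative, and their sum falls by $\tau$. The positive parts of the other entries rise by at most $\tau$ in total. Hence $R'$ does not increase. Moreover,
$$\|v'\|_2^2-\|v\|_2^2\le(t^2-1)-2(\mu+g)\tau'+\tau'^2+2\mu\tau+\tau^2\le3\kappa-2g\tau+2\tau^2.$$
The second inequality holds because $s^2-2(\mu+g)s$ is decreasing on $[0,g]$.

If $t<1+\kappa$, then $\tau\in[g/8,g/4]$, and the right side is at most $-3\kappa$. Since $\|v\|_2^2\le2$, at most $1/\kappa$ such moves occur in a row. Every other move multiplies $\prod_jp_j/p^0_j$ by at least $1+\kappa$, and this product is below $K^n$ until we stop.

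There are thus $O(n\kappa^{-2}\log K)=\mathrm{poly}(n,k)$ moves. Each price is its initial value times a product of twos and factors from Claim 2, so the computation is tame. □
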